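# A cost-free alternative to the vanilla Rao–Blackwellization of Metropolis–Hastings algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Douc and Robert [*Ann. Statist.* **39** (2011) 261–277] lowered the variance of Metropolis–Hastings estimators by replacing the geometric holding times of the chain with less variable weights, which require extra evaluations of the Hastings ratio. We ask whether the same guarantee is available with no extra evaluation. It cannot be obtained by reweighting with the ratios seen at each state, but it can be obtained by replacing the accept–reject coin with counters that add up acceptance probabilities. A single counter gives the least variable holding times among all exact rules based on these ratios. Counters with fixed increments give an asymptotic variance no larger than that of Metropolis–Hastings, for every target, proposal and square-integrable function. One bit of memory is enough to make Metropolis–Hastings inadmissible, unless its acceptance probabilities are almost surely 0 or 1. In two examples the gain exceeds that of the ideal importance weights.

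## 1. Introduction

Let $\pi$ be a target density and $q(y|x)$ a proposal density, relative to a $\sigma$-finite measure on a space $\mathcal X$. The Metropolis–Hastings algorithm moves from $x$ to a proposed value $y$ with probability
$$
\alpha(x,y)=1\wedge\rho(x,y),\qquad \rho(x,y)=\frac{\pi(y)q(x|y)}{\pi(x)q(y|x)} .
$$
Each decision uses a fresh uniform variable. The $i$th accepted value $\mathfrak z_i$ is therefore held for a geometric number $\mathfrak n_i$ of iterations, with mean $1/p(\mathfrak z_i)$, where $p(x)=\int\alpha(x,y)q(y|x)\,dy$. Douc and Robert (2011) integrated the uniforms out of $\mathfrak n_i$. Their weights $\hat\xi_i^k$ reduce the asymptotic variance whatever the integrand, at the price of $k$ further evaluations of $\rho$ per accepted value. These evaluations could have been spent on a longer run, so the net benefit can be small [Deligiannidis and Lee (2018)]. How much of the noise in the holding times can be removed if no further ratio is computed, and can the guarantee be kept?

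Earlier methods give up low cost, the guarantee or generality. The conditioning of Casella and Robert (1996) involves a quadratic number of ratios. Waste recycling is free but can increase the variance [Delmas and Jourdain (2009)]. The guided walk of Gustafson (1998) is free and never loses [Andrieu and Livingstone (2021)], but it needs a proposal that splits into two equally likely directions, and more general lifted samplers can lose a factor of about two [Gagnon and Maire (2024)]. The nonbacktracking chains of Neal (2004) never lose either, but they require a discrete space and use the transition probabilities. Closest to our construction are the dependent uniforms of Murray and Elliott (2012) and Neal (2020), and the billiard dynamics for spin systems in Suzuki (2013), where internal variables accumulate flip rates. Their efficiency was studied by simulation. We know of no earlier change to the acceptance step alone that is proved to dominate Metropolis–Hastings for arbitrary targets and proposals.

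Section 2 rules out reweighting, introduces the counters and finds the optimal holding times. Section 3 proves a central limit theorem and the variance reduction, with an exact expression for the gain. Section 4 works out three examples.

## 2. The counter solution

We write $P$ for the Metropolis–Hastings kernel. We assume that $p>0$ and that $P$ is ergodic, meaning that its invariant functions in $L^2(\pi)$ are constant. The measure
$$
m(dx,dy)=\pi(x)q(y|x)\alpha(x,y)\,dx\,dy
$$
is symmetric. The accepted values thus form a reversible chain with transition density $\tilde q(y|x)=\alpha(x,y)q(y|x)/p(x)$, and the $\mathfrak n_i$ are independent given this chain [Douc and Robert (2011), Lemma 1].

Consider one sojourn, at $x=\mathfrak z_i$. Let $y_0=\mathfrak z_{i-1}$, let $y_1,y_2,\ldots$ be the proposals made from $x$, and set
$$
\rho_j=\rho(x,y_j),\qquad a_j=1\wedge\rho_j,\qquad S_n=a_1+\cdots+a_n .
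$$
The *return ratio* $\rho_0$ costs nothing, being the reciprocal of the ratio of the last accepted move. In equilibrium, $y_0\sim\tilde q(\cdot|x)$ independently of the proposals. Expectations concerning one sojourn are taken under this law, with $x$ fixed. With $p=\mathbb E[a_1]$ and $r=\mathbb E[a_1^2]$, the fully Rao–Blackwellized weight and its variance are
$$
\hat\xi=\sum_{n\ge0}\prod_{j=1}^n(1-a_j),\qquad \mathbb V[\hat\xi]=\frac{r-p^2}{p^2(2p-r)} \tag{1}
$$
[Douc and Robert (2011), Proposition 1, with $k\to\infty$].

Every finitely supported law $F\ne\delta_0$ on $[0,\infty)$ occurs as the law of $\rho_1$. Take a centre $o$ and one leaf $s$ for each point of the support, with $q(s|o)=F\{s\}$, $q(o|s)=1$ and $\pi(s)=sF\{s\}\pi(o)$. Then $\rho(o,s)=s$. We call this problem the *star* of $F$.

A first idea is to leave the chain unchanged and use a *free weight*. This is a fixed measurable function $\mathfrak w=\mathfrak w(\rho_0,\ldots,\rho_{\mathfrak n})$ that has mean $1/p$ and finite variance for every $\pi$, $q$ and $x$. For $\pi(h)=0$, put
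$$
\mathcal V(\mathfrak w,h)=\limsup_{M\to\infty}\frac1M\,\mathbb E\Big[\Big(\sum_{i=1}^M\mathfrak w_ih(\mathfrak z_i)\Big)^2\Big],
$$
where $(\mathfrak z_i)$ is stationary. On a finite space, $\pi(p)^2\mathcal V(\mathfrak w,h)$ is the asymptotic variance of $\sum_i\mathfrak w_ih(\mathfrak z_i)/\sum_i\mathfrak w_i$.

**Proposition 1.** *If a free weight satisfies $\mathcal V(\mathfrak w,h)<\mathcal V(\mathfrak n,h)$ for some $(\pi,q,h)$, then it satisfies $\mathcal V(\mathfrak w,h)>\mathcal V(\mathfrak n,h)$ for another $(\pi,q,h)$ on a finite space.*

*Proof.* Suppose that the second inequality never occurs, and let $D=\mathfrak w-\mathfrak n$. Consider the star of $zF+(1-z)\delta_1$, where $F\{1\}=0$ and $0<z<1$. As a function of $z$, the probability of a sojourn $(\rho_0,\ldots,\rho_n)$ at $o$ is proportional to $z^{n+1-L}(1-z)^L/p$, where $L=\mathbb I\{\rho_0=1\}+\mathbb I\{\rho_n=1\}$. The series $p\,\mathbb E[D]$ converges absolutely and vanishes for all $z\in(0,1)$. Differentiating it term by term gives
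$$
\mathbb E[D\{(1-z)\mathfrak n-L\}]=0. \tag{2}
$$

Take $h(o)=1-z$, $h(1)=-1$ and $h=0$ elsewhere, so that $\pi(h)=0$. At leaf 1, unbiasedness forces $\mathfrak w=1$. The $k$th sojourn at $o$ and the following leaf contribute $Y_k=(1-z)\mathfrak n-\mathbb I\{\rho_{\mathfrak n}=1\}$ to the ordinary sum, and $Y_k+(1-z)D_k$ to the weighted sum. The $Y_k$ are i.i.d. The variable $D_k$ depends on the preceding sojourn at $o$ only through its last ratio, which is independent of its length. The long-run covariance $\mathbb E[D_k(Y_k+Y_{k-1})]$ is therefore the left side of (2), and vanishes.

It follows that $(D_k)$ has long-run variance zero. With $g(s)=\mathbb E[D|\rho_0=s]$, this variance is
$$
\mathbb E[D^2]+2\mathbb E[Dg(\rho_{\mathfrak n})]=\mathbb E[\{D-g(\rho_0)+g(\rho_{\mathfrak n})\}^2].
$$
Thus $D=g(\rho_0)-g(\rho_{\mathfrak n})=\mathfrak w(\rho_0,1)-\mathfrak w(\rho_{\mathfrak n},1)$. Every possible sojourn has positive probability on one of these stars, so the last expression for $D$ is valid in every problem. Time reversal then preserves $U=\sum_{i\le M}\mathfrak n_ih(\mathfrak z_i)$ and changes the sign of $U'=\sum_{i\le M}D_ih(\mathfrak z_i)$. Hence $U+U'$ and $U-U'$ have the same law, and $\mathbb E[U^2]\le\mathbb E[(U+U')^2]$. The first inequality never occurs. ∎

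We therefore change the way proposals are accepted. An *acceptance rule* is a randomized stopping time $\mathfrak n\ge1$, given by measurable functions
$$
\phi_n(\rho_0;\rho_1,\ldots,\rho_n)=\mathbb P(\mathfrak n>n\mid\rho_0,\rho_1,\ldots)
$$
that do not depend on $\pi$, $q$ or $x$. The next accepted value is $y_{\mathfrak n}$. The rule is *exact* if, for all $\pi$, $q$ and $x$,
$$
y_0\sim\tilde q(\cdot|x)\quad\Longrightarrow\quad \mathbb E[\mathfrak n]=1/p(x)\ \text{ and }\ y_{\mathfrak n}\sim\tilde q(\cdot|x).
$$
An exact rule preserves the equilibrium law of two consecutive accepted values and the mean holding times. It therefore preserves the target, the acceptance rate and the number of evaluations.

Our rules keep $d$ counters $v=(v_1,\ldots,v_d)\in[0,1)^d$. Each proposal receives a *mark* $(\ell,c)\in\{1,\ldots,d\}\times[0,1]$, drawn from a law $\Lambda_{xy}$ under which $c$ has mean $\alpha(x,y)$. One iteration of the *counter sampler* from $(x,v)$ is as follows.

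1. Draw $y\sim q(\cdot|x)$ and $(\ell,c)\sim\Lambda_{xy}$.
2. If $v_\ell+c<1$, stay at $x$ and add $c$ to $v_\ell$.
3. Otherwise move to $y$, and draw $(\ell',c')$ from $c'\Lambda_{yx}(d\ell',dc')/\alpha(y,x)$. Redraw the counters independently, with $v_{\ell'}$ uniform on $[0,c')$ and the others uniform on $[0,1)$.

The simplest case is the *single counter*, where $d=1$ and $c=\alpha(x,y)$. Its holding time is
$$
\mathfrak n^\star=\min\{n\ge1:\ u\,a_0+a_1+\cdots+a_n\ge1\},\qquad u\sim\mathcal U(0,1).
$$
This is systematic sampling [Madow (1949)] applied to the proposals. It works because $a_0$ is a size-biased copy of $a_1$. Reversibility thus supplies $ua_0$, the stationary delay of the renewal process $(S_n)$, although the law of $a_1$ is unknown.

Let $\nu$ be the uniform law on $[0,1)^d$ and $\hat P$ the kernel of $Z_t=(x^{(t)},v^{(t)})$.

**Lemma 1.** *Every counter sampler has invariant law $\pi\otimes\nu$ and is ergodic. If $\Lambda_{xy}$ is a fixed function of $\rho(x,y)$, it defines an exact acceptance rule. For the single counter,*
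$$
p\,\mathbb E[\mathfrak n^\star\wedge n]=\mathbb E[1\wedge S_n],\qquad n\ge0. \tag{3}
$$

*Proof.* Define
$$
k_{xy}(v)=\Lambda_{xy}\{v_\ell+c\ge1\},\qquad Jg(v)=g(1-v_1,\ldots,1-v_d),
$$
and $R_xg(v)=\mathbb E[g(v+ce_\ell)\mathbb I\{v_\ell+c<1\}]$, where $e_\ell$ is the $\ell$th unit vector and the expectation is over Step 1. Then $\nu(k_{xy})=\alpha(x,y)$, and the counters drawn in Step 3 have density $Jk_{yx}/\alpha(y,x)$. Writing $u_x=u(x,\cdot)$, we have in $L^2(\pi\otimes\nu)$
$$
\langle u',\hat Pu\rangle=\int\langle u'_x,R_xu_x\rangle_\nu\,\pi(dx)+\int\frac{\langle k_{xy},u'_x\rangle_\nu\,\langle Jk_{yx},u_y\rangle_\nu}{\alpha(x,y)\alpha(y,x)}\,m(dx,dy). \tag{4}
$$
Since $R_x^*=JR_xJ$ and $m$ is symmetric, $\hat P^*=J\hat PJ$. In particular $\hat P^*1=1$, which is the invariance.

Sojourns are finite, because the sum of the counters grows by i.i.d. increments of mean $p(x)>0$. If $y_0\sim\tilde q(\cdot|x)$, the counters start a sojourn with density $(1-R_x^*1)/p$. Their expected occupation density during its first $n$ iterations is thus $(1-R_x^{*n}1)/p$, which increases to $1/p$. Hence $\mathbb E[\mathfrak n]=1/p$, and $y_{\mathfrak n}$ has density $q(y|x)\nu(k_{xy})/p=\tilde q(y|x)$. For the single counter, $\nu(R_x^n1)=\mathbb E[(1-S_n)_+]$, which gives (3).

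Finally, let $u$ be bounded, with $u(Z_0)=u(Z_1)$ almost surely in stationarity. Given an accepted move $(x,y)$, the old and new counters are independent. So, for $m$-almost every $(x,y)$, the function $u_x$ is almost everywhere constant on $\{k_{xy}>0\}$. This set contains a neighbourhood of the corner $(1,\ldots,1)$, so the constant is a function $g(x)$ of $x$ alone. Following the trajectory to its next acceptance gives $u(Z_0)=g(x^{(0)})$ almost surely. Then $g(x)=g(y)$ for $m$-almost every $(x,y)$, and $g$ is constant because $P$ is ergodic. ∎

The ordinary average $N^{-1}\sum_{t=1}^Nh(x^{(t)})$ is therefore consistent for every $h\in L^1(\pi)$. The next result determines how much noise can be removed from the holding times for free.

**Theorem 1.** *For every $\pi$, $q$ and $x$, the following hold.*

(i) *If $\mathfrak n$ is the holding time of any exact acceptance rule, then $\mathbb E[\varphi(\mathfrak n^\star)]\le\mathbb E[\varphi(\mathfrak n)]$ for every convex function $\varphi$.*

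(ii) *With $\tau=\min\{n:S_n\ge1\}$ and $\gamma=S_\tau-1$,*
$$
\mathbb V[\mathfrak n^\star]=\frac{r-p^2}{p^3}+\frac{\mathbb E[\gamma(r/p-\gamma)]}{p^2}\ \le\ 2\,\mathbb V[\hat\xi]+\frac14 . \tag{5}
$$
*Neither constant in the bound can be lowered.*

*Proof.* We first show that an exact rule never rejects a ratio equal to 1. On the star of $F$, Wald's identity and exactness give
$$
\mathbb E\Big[\sum_{j=1}^{\mathfrak n}\mathbb I\{\rho_j=1\}\Big]=\frac{F\{1\}}p=\mathbb P(\rho_{\mathfrak n}=1).
$$
Since $F$ is arbitrary, $\phi_n(\rho_0;\rho_1,\ldots,\rho_n)=0$ whenever $\rho_0>0$ and $\rho_j=1$ for some $1\le j\le n$.

For any finitely supported $F$, put
$$
A_n=\int a_0\,\phi_n\,dF^{\otimes(n+1)},\qquad B_n=\int\phi_n(1;\cdot)\,dF^{\otimes n}.
$$
By the first step, the identity $p\,\mathbb E[\mathfrak n]=1$ on the star of $zF+(1-z)\delta_1$ reads
$$
\sum_{n\ge0}z^n\{zA_n+(1-z)B_n\}=1,\qquad 0<z<1.
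$$
Comparing coefficients gives
$$
B_0=1,\qquad B_{n+1}=B_n-A_n. \tag{6}
$$
Let
$$
\Psi_n(\rho_1,\ldots,\rho_n)=\sum_{j=0}^{n-1}a_1\,\phi_j(\rho_1;\rho_2,\ldots,\rho_{j+1}).
$$
By (6), $\Psi_n$ and $1-\phi_n(1;\cdot)$ have the same integral under every such $F^{\otimes n}$. They therefore have the same symmetrization: take $F=\sum_it_i\delta_{s_i}$ and compare the coefficients of $t_1\cdots t_n$, as in Halmos (1946). The symmetrization of $\Psi_n$ is consequently at most 1 everywhere. It is also at most $S_n$, since $\Psi_n\le na_1$. These bounds are pointwise, so for an arbitrary law of $\rho_1$,
$$
p\,\mathbb E[\mathfrak n\wedge n]=\mathbb E[\Psi_n]\le\mathbb E[1\wedge S_n]=p\,\mathbb E[\mathfrak n^\star\wedge n].
$$
Both holding times are integers with mean $1/p$. Hence $\mathbb E[(\mathfrak n^\star-t)_+]\le\mathbb E[(\mathfrak n-t)_+]$ for all real $t$, which proves (i).

For (ii), let $\Sigma=\sum_{n\ge0}\mathbb E[(1-S_n)_+]$. By (3), $\mathbb E[\mathfrak n^\star(\mathfrak n^\star+1)]/2=\Sigma/p$, so
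$$
\mathbb V[\mathfrak n^\star]=\frac{2\Sigma-1}p-\frac1{p^2}. \tag{7}
$$
We now follow the renewal calculation of Lorden (1970) and Daley (1978). Sum the identity
$$
(1-S_n)^2-(1-S_{n+1})^2=2a_{n+1}(1-S_n)-a_{n+1}^2
$$
over $n<\tau$ and take expectations. This gives $1-\mathbb E[\gamma^2]=2p\Sigma-r\,\mathbb E[\tau]$. Since $p\,\mathbb E[\tau]=1+\mathbb E[\gamma]$, the equality in (5) follows. With $\mu=r/p\in[p,1]$, we have $\gamma(\mu-\gamma)\le\mu^2/4$, and so
$$
p^2\,\mathbb V[\mathfrak n^\star]\le(\mu-p)\Big(1+\frac{\mu+p}4\Big)+\frac{p^2}4\le\frac{2(\mu-p)}{2-\mu}+\frac{p^2}4 .
$$
By (1), this is the stated bound. If $a_1\equiv2/3$, then $\mathbb V[\mathfrak n^\star]=1/4$ and $\mathbb V[\hat\xi]=0$. If $a_1$ is uniform on $\{0,1/K\}$ for an integer $K$, then $\mathbb V[\mathfrak n^\star]=2K=(2-1/K)\mathbb V[\hat\xi]$. Both constants are thus sharp. ∎

The ordinary rule is exact. By (7), the variance of its holding time exceeds that of $\mathfrak n^\star$ by
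$$
\frac2p\sum_{n\ge2}\mathbb E\Big[\prod_{j=1}^n(1-a_j)-(1-S_n)_+\Big],
$$
which is positive as soon as $\mathbb P(0<a_1<1)>0$. The return ratio is essential to this gain. For a rule that ignores it, $A_n=pB_n$, and (6) forces a geometric holding time.

## 3. Convergence properties

A counter makes the next accepted value depend on the previous one. An ordering of holding times therefore need not carry over to the estimators, and the optimal holding times turn out to be incompatible with a universal guarantee.

**Proposition 2.** *Consider an exact rule whose holding time always has the law of $\mathfrak n^\star$. On some four-point space, one of its ergodic averages has a larger asymptotic variance than under Metropolis–Hastings.*

*Proof.* Take the star of $\epsilon\delta_{1/3}+\epsilon\delta_{2/3}+(1-2\epsilon)\delta_1$. Let $h(1/3)=2$, $h(2/3)=-1$ and $h=0$ elsewhere, so that $\pi(h)=0$. Each visit to a leaf lasts one iteration. The successive leaves form a Markov chain with invariant law $\tilde q(\cdot|o)$. Under Metropolis–Hastings they are i.i.d. with this law, and leaves are visited with the same frequency. It suffices to show that the autocovariances of $h$ along the chain of leaves, at lags $k\ge1$, have a positive sum.

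For every $F$, we have $p\,\mathbb P(\mathfrak n=1)=\int a_0(1-\phi_1)\,dF^{\otimes2}$. By symmetrization as above, the symmetric part of this integrand is the one for $\mathfrak n^\star$, namely $(a_0+a_1-1)_+$. Since a ratio of 1 is never rejected, the covariance at lag one is
$$
\frac{\epsilon^2}p\sum_{s,t\in\{1/3,2/3\}}h(s)h(t)(s+t-1)_++O(\epsilon^3)=\frac{\epsilon^2}3+O(\epsilon^3).
$$
From any leaf, the next leaf is 1 with probability at least $1-2\epsilon$. The covariance at lag $k$ is therefore at most $3(2\epsilon)^k\,\mathbb E|h(\rho_0)|$ in absolute value, and the lags $k\ge2$ contribute $O(\epsilon^3)$. The sum is positive for small $\epsilon$. ∎

The remedy is to give each counter a single increment size. Fix $c_1,\ldots,c_d\in(0,1]$. A counter sampler has *fixed increments* if the mark is $(\ell,c_\ell)$ with probability $\lambda_\ell(x,y)$ and has $c=0$ otherwise, where
$$
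\sum_\ell\lambda_\ell\le1,\qquad\sum_\ell c_\ell\lambda_\ell=\alpha .
$$
Any unbiased rounding of $\alpha$ to a finite grid gives such a sampler. The coarsest nontrivial choice,
$$
c_1=\tfrac12,\quad c_2=1,\qquad\lambda_1=2\min(\alpha,1-\alpha),\quad\lambda_2=(2\alpha-1)_+, \tag{8}
$$
only needs to store the bit $\mathbb I\{v_1\ge1/2\}$.

The gain is described by a $d\times d$ matrix attached to each state $x$. Put $\theta_\ell=\int\lambda_\ell(x,y)q(y|x)\,dy$. On $L^2(\nu)$, for $\varepsilon\ge0$, define
$$
T_\ell g(v)=g(v+c_\ell e_\ell)\mathbb I\{v_\ell+c_\ell<1\},\qquad k_\ell=(I-T_\ell)1,\qquad\bar k_\ell=k_\ell-c_\ell,
$$
$$
A_\varepsilon=\varepsilon+I-R_x=\varepsilon+\sum_\ell\theta_\ell(I-T_\ell).
$$
Each $T_\ell$ is a contraction with $T_\ell^n=0$ for $n=\lceil1/\min_jc_j\rceil$. Hence
$$
\|g\|_\nu^2\le n^2\|(I-T_\ell)g\|_\nu^2\le2n^2\langle g,(I-T_\ell)g\rangle_\nu .
$$
Since $\sum_\ell\theta_\ell\ge p$, we obtain, with $\eta=1/(2n^2)$,
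$$
\langle g,A_\varepsilon g\rangle_\nu\ge(\varepsilon+\eta p)\|g\|_\nu^2. \tag{9}
$$
Thus $A_\varepsilon$ and its compression $\bar A_\varepsilon$ to the functions of mean zero have inverses of norm at most $(\varepsilon+\eta p)^{-1}$. Define
$$
H_\varepsilon(x)_{\ell j}=-\langle J\bar k_\ell,\bar A_\varepsilon^{-1}\bar k_j\rangle_\nu .
$$

**Lemma 2.** *Let $\Phi_\ell(s)=e^{-s}\sum_{n\ge0}(1-nc_\ell)_+s^n/n!$ and $\kappa_\ell=-\Phi_\ell'/\Phi_\ell$. Let $\zeta$ have density $W^{-1}e^{-\varepsilon s}\prod_\ell\Phi_\ell(\theta_\ell s)$ on $(0,\infty)$, where $W$ is the normalizing constant, and put $K_\ell=\kappa_\ell(\theta_\ell\zeta)$. Then $H_\varepsilon$ is symmetric and, for $b=(\theta_\ell t_\ell)_\ell$ with $t\in\mathbb R^d$,*
$$
b^{\mathsf T}H_\varepsilon b=\sum_\ell\theta_\ell(\mathbb E[K_\ell]-c_\ell)\,t_\ell^2+W\sum_{\ell<j}\theta_\ell\theta_j\operatorname{Cov}(K_\ell,K_j)(t_\ell-t_j)^2. \tag{10}
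$$
*Every term is nonnegative, and $\mathbb E[K_\ell]>c_\ell$ when $c_\ell<1$ and $\theta_\ell>0$.*

*Proof.* Drop the index $\varepsilon$. The $T_\ell$ act on different coordinates, and $\langle1,e^{-s(I-T_\ell)}1\rangle_\nu=\Phi_\ell(s)$. From $A^{-1}=\int_0^\infty e^{-sA}ds$ we obtain
$$
\langle1,A^{-1}1\rangle_\nu=W,\qquad W_\ell:=\langle1,A^{-1}k_\ell\rangle_\nu=W\,\mathbb E[K_\ell].
$$
Since $Jk_\ell=(I-T_\ell)^*1$, we also have $\langle Jk_\ell,A^{-1}1\rangle_\nu=W_\ell$. For the same reason $W_{\ell j}:=\langle Jk_\ell,A^{-1}k_j\rangle_\nu$ is symmetric, and equals $W\,\mathbb E[K_\ell K_j]$ when $\ell\ne j$.

The function $A^{-1}(k_j-W_j/W)$ has mean zero, so it equals $\bar A^{-1}\bar k_j$. Hence $H_{\ell j}=W_\ell W_j/W-W_{\ell j}$, which is $-W\operatorname{Cov}(K_\ell,K_j)$ off the diagonal. The identity $\sum_j\theta_jk_j=A1-\varepsilon$ gives
$$
\sum_j\theta_jW_j=1-\varepsilon W,\qquad\sum_j\theta_jW_{\ell j}=c_\ell-\varepsilon W_\ell. \tag{11}
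$$
Thus $\sum_jH_{\ell j}\theta_j=\mathbb E[K_\ell]-c_\ell$. These row sums and the off-diagonal entries give (10).

Finally, $\kappa_\ell(s)$ is the average of $1\wedge\{c_\ell/(1-nc_\ell)\}$ over $0\le n<1/c_\ell$, with weights proportional to $(1-nc_\ell)s^n/n!$. The averaged sequence is nondecreasing, and the weights have monotone likelihood ratio in $s$. So $\kappa_\ell$ is nondecreasing, with $\kappa_\ell(0)=c_\ell$, and $\kappa_\ell(s)>c_\ell$ for $s>0$ if $c_\ell<1$. The $K_\ell$ are nondecreasing functions of the same variable, so their covariances are nonnegative. ∎

For $\psi\in L^2(m)$, let $b\psi(x)\in\mathbb R^d$ have coordinates
$$
b_\ell\psi(x)=\int\lambda_\ell(x,y)\psi(x,y)q(y|x)\,dy,
$$
which vanish where $\theta_\ell(x)=0$. With $\nabla f(x,y)=f(y)-f(x)$, define
$$
\mathcal E(f)=\frac12\int(\nabla f)^2\,dm,\qquad\mathcal G(f)=\int(b\nabla f)^{\mathsf T}H_0\,(b\nabla f)\,d\pi .
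$$
Lemma 2 shows that $\mathcal G\ge0$. For $h\in L^2(\pi)$ with $\pi(h)=0$, the asymptotic variance of the stationary Metropolis–Hastings average is
$$
\sigma^2(h)=2\sup_{f\in L^2(\pi)}\{2\pi(hf)-\mathcal E(f)\}-\pi(h^2)\in[0,\infty] \tag{12}
$$
[Caracciolo, Pelissetto and Sokal (1990); see also Deligiannidis and Lee (2018), Section 2].

**Theorem 2.** *Consider a stationary counter sampler with fixed increments. Let $h\in L^2(\pi)$ satisfy $\pi(h)=0$ and $\sigma^2(h)<\infty$. Then $N^{-1/2}\sum_{t=1}^Nh(x^{(t)})$ converges in law to $\mathcal N(0,\hat\sigma^2(h))$, and its variance converges to $\hat\sigma^2(h)$, where*
$$
\hat\sigma^2(h)=2\sup_{f\in L^2(\pi)}\{2\pi(hf)-\mathcal E(f)-\mathcal G(f)\}-\pi(h^2)\ \le\ \sigma^2(h). \tag{13}
$$
*If $h=(I-P)f$ with $f\in L^2(\pi)$, equality holds if and only if $b_\ell\nabla f=0$ $\pi$-almost everywhere for every $\ell$ with $c_\ell<1$.*

*Proof.* We eliminate the counters from the resolvent equation and then apply the martingale method of Kipnis and Varadhan (1986). Norms and inner products without subscript are those of $L^2(\pi\otimes\nu)$, and $C$ denotes constants depending only on $c_1,\ldots,c_d$. Call $w(x,v)$ *centred* if $\nu(w_x)=0$ for almost every $x$.

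Put $B\psi(x,v)=\sum_\ell b_\ell\psi(x)\bar k_\ell(v)$. For $f\in L^2(\pi)$ and centred $w,w'$, we have
$$
(\hat P-I)f=(P-I)f+B\nabla f,\qquad\langle f,(\hat P-I)w\rangle=\langle JB\nabla f,w\rangle, \tag{14}
$$
$$
\langle w',(\varepsilon+I-\hat P)w\rangle=\langle w',\bar A_\varepsilon w\rangle. \tag{15}
$$
The first identity follows from $k_{xy}=\sum_\ell\lambda_\ell(x,y)k_\ell$, and the second from $\hat P^*=J\hat PJ$. For (15), note that $\alpha(x,y)=1$ or $\alpha(y,x)=1$ for $m$-almost every $(x,y)$. One of $k_{xy}$ and $k_{yx}$ is then constant, so the second integral in (4) vanishes for centred functions.

For $\varepsilon>0$, write $u_\varepsilon=(\varepsilon+I-\hat P)^{-1}h$ as $f_\varepsilon(x)+w_\varepsilon(x,v)$, with $w_\varepsilon$ centred. By (14) and (15), $w_\varepsilon=\bar A_\varepsilon^{-1}B\nabla f_\varepsilon$ and
$$
\varepsilon\langle f,f_\varepsilon\rangle+Q_\varepsilon(\nabla f,\nabla f_\varepsilon)=\langle f,h\rangle\quad\text{for all }f\in L^2(\pi), \tag{16}
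$$
where
$$
Q_\varepsilon(\psi,\psi')=\frac12\int\psi\psi'\,dm+\int(b\psi)^{\mathsf T}H_\varepsilon\,(b\psi')\,d\pi .
$$

We next let $\varepsilon\to0$. Since $\lambda_\ell\le\alpha/c_\ell$, the Cauchy–Schwarz inequality gives
$$
|b\psi(x)|^2\le Cp(x)\,e_\psi(x),\qquad e_\psi(x):=\int\psi(x,y)^2\alpha(x,y)q(y|x)\,dy. \tag{17}
$$
By (9), $\|H_\varepsilon\|\le C/p$ and $H_\varepsilon\to H_0$ pointwise. With Lemma 2, this shows that the $Q_\varepsilon$, $\varepsilon\ge0$, are inner products uniformly equivalent to that of $L^2(m)$. By dominated convergence, $Q_\varepsilon(\psi,\cdot)\to Q_0(\psi,\cdot)$ in norm for each fixed $\psi$.

Let $\mathcal H$ be the closure of $\{\nabla f:f\in L^2(\pi)\}$ in $L^2(m)$. Since (12) is finite, $\nabla f\mapsto\langle f,h\rangle$ is a well-defined bounded functional. So there is $\psi_h\in\mathcal H$ with $Q_0(\psi_h,\nabla f)=\langle f,h\rangle$ for all $f$, and $Q_0(\psi_h,\psi_h)$ is the supremum in (13). Fix $f$ and put $g=f_\varepsilon-f$. By (16),
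$$
\varepsilon\|g\|^2+Q_\varepsilon(\nabla g,\nabla g)=Q_0(\psi_h-\nabla f,\nabla g)+(Q_0-Q_\varepsilon)(\nabla f,\nabla g)-\varepsilon\langle f,g\rangle .
$$
Therefore $(\varepsilon\|g\|^2+\|\nabla g\|_m^2)^{1/2}\le C\|\psi_h-\nabla f\|_m+o(1)$. As $\nabla f$ can be taken arbitrarily close to $\psi_h$,
$$
\varepsilon\|f_\varepsilon\|^2\to0,\qquad\nabla f_\varepsilon\to\psi_h\ \text{ in }L^2(m).
$$
Moreover, (9) and (17) give
$$
\|\bar A_\varepsilon^{-1}B\psi(x,\cdot)\|_\nu^2\le\frac{Cp(x)\,e_\psi(x)}{\{\varepsilon+\eta p(x)\}^2}.
$$
Apply this to $\psi_h$ and to $\nabla f_\varepsilon-\psi_h$. Dominated convergence shows that $\sqrt p\,w_\varepsilon$ converges in $L^2(\pi\otimes\nu)$ and that $\varepsilon\|w_\varepsilon\|^2\to0$. In particular, $\varepsilon\|u_\varepsilon\|^2\to0$.

We can now build the martingale. For $f\in L^2(\pi)$ and centred $w$, stationarity and (15) give
$$
\mathbb E[\{f(x^{(1)})-f(x^{(0)})\}^2]=\|\nabla f\|_m^2,
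$$
$$
\mathbb E[\{w(Z_1)-w(Z_0)\}^2]=2\langle w,\bar A_0w\rangle\le C\|\sqrt p\,w\|^2 .
$$
So $u_\varepsilon(Z_t)-u_\varepsilon(Z_{t-1})$ converges in $L^2$. Subtracting its conditional mean, $\Delta_t^\varepsilon=u_\varepsilon(Z_t)-\hat Pu_\varepsilon(Z_{t-1})$ converges in $L^2$ to a limit $\Delta_t$. By Lemma 1, $(\Delta_t)$ is a stationary ergodic sequence of martingale differences. Take $\varepsilon=1/N$ in
$$
\sum_{t=0}^{N-1}h(x^{(t)})=\sum_{t=1}^N\Delta_t^\varepsilon+u_\varepsilon(Z_0)-u_\varepsilon(Z_N)+\varepsilon\sum_{t=0}^{N-1}u_\varepsilon(Z_t).
$$
The left side differs from $\sum_{t\le N}\Delta_t$ by at most $\sqrt N\|\Delta_1^\varepsilon-\Delta_1\|_{L^2}+3\|u_\varepsilon\|=o(\sqrt N)$ in $L^2$. Stationary ergodic square-integrable martingale differences obey the central limit theorem [Billingsley (1961)]. Both convergence claims follow, with limiting variance
$$
\lim_{\varepsilon\to0}\big(\|u_\varepsilon\|^2-\|\hat Pu_\varepsilon\|^2\big)=\lim_{\varepsilon\to0}\big(2\langle u_\varepsilon,h-\varepsilon u_\varepsilon\rangle-\|h-\varepsilon u_\varepsilon\|^2\big)=2Q_0(\psi_h,\psi_h)-\pi(h^2).
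$$
This is the formula in (13), and the inequality follows from $\mathcal G\ge0$.

The suprema in (12) and (13) are attained in $\mathcal H$. When $h=(I-P)f$, the first is attained only at $\nabla f$, so they agree if and only if $\mathcal G(f)=0$. Since $\bar k_\ell=0$ when $c_\ell=1$, Lemma 2 shows that this is the stated condition. ∎

Skew reversibility, $\hat P^*=J\hat PJ$, is the symmetry studied by Andrieu and Livingstone (2021). It does not by itself yield (13), since the single counter of Proposition 2 has it too. For the single counter with general acceptance probabilities, we have proved consistency and optimal holding times, but no central limit theorem. When $\alpha$ takes its values in a set $\{0,c,1\}$, it coincides with a sampler with fixed increments, and Theorems 1 and 2 both apply.

The gain is explicit when $d=2$, $c_1=c$ and $c_2=1$. Then $K_2\equiv1$, and (10) and (11) give
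$$
\mathcal G(f)=\int_{\{\theta_1>0\}}\Big(\frac1W-p\Big)\Big(\frac{b_1\nabla f}{\theta_1}\Big)^2d\pi,\qquad W=\sum_{n\ge0}\frac{(1-nc)_+\,\theta_1^n}{(\theta_1+\theta_2)^{n+1}}. \tag{18}
$$
For the one-bit sampler (8), this is $\mathcal G(f)=\int(b_1\nabla f)^2/\{4(p+\theta_1)\}\,d\pi$.

**Corollary 1.** *Suppose that $0<\alpha(x,y)<1$ with positive probability under $\pi(x)q(y|x)$. Then the asymptotic variance of the one-bit sampler is no larger than that of Metropolis–Hastings for any $h\in L^2(\pi)$, and is strictly smaller for some bounded $h$.*

*Proof.* Only strictness remains. If it fails, Theorem 2 gives $b_1\nabla f=0$ for every bounded $f$, and hence
$$
b_1\{(\nabla f)^2\}=b_1\nabla(f^2)-2f\,b_1\nabla f=0 .
$$
So $f(x)=f(y)$ almost everywhere under the nonzero measure $\pi(x)q(y|x)\lambda_1(x,y)\,dx\,dy$. Taking indicators for $f$ shows that this measure is symmetric. This is impossible, because it is carried by $\{0<\rho<1\}$, which is disjoint from its transpose. ∎

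## 4. Illustrations

All figures below come from closed-form expressions. The first two examples are taken from Douc and Robert (2011), and the extra evaluations required by their weights are not charged to them.

The first example has an exponential target of rate 2 and an independent exponential proposal of rate 1. At $x$, the acceptance probability is uniform on $(0,1)$ with probability $z=e^{-x}$, and equals 1 otherwise. Thus $p=1-z/2$ and $\mathbb E[(1-S_n)_+]=z^n/(n+1)!$, so (7) applies with $\Sigma=(e^z-1)/z$. Table 1 compares the variances. At the mode, where sojourns are longest, the single counter does better than one step of Rao–Blackwellization.

**Table 1.** *Conditional variances in the exponential example.*

| | geometric $\mathfrak n$ | counter $\mathfrak n^\star$ | $\hat\xi^1$ | $\hat\xi$ |
|---|---|---|---|---|
| $x=0$ | 2.000 | 0.873 | 1.000 | 0.500 |
| $x=\log2$ | 0.444 | 0.349 | 0.259 | 0.222 |

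The other two examples reduce to birth and death chains. The move $x\to x+1$ is proposed with probability $\theta=\theta(x)$ and has acceptance probability $c$, while every other proposal has $\alpha=1$. By (18), adding $\mathcal G$ to $\mathcal E$ multiplies the coefficient of $\{f(x+1)-f(x)\}^2$ by
$$
\chi(\theta)=\frac1{\theta c}\Big[\Big\{\sum_{n\ge0}(1-nc)_+\theta^n\Big\}^{-1}-(1-\theta)\Big]\ge1 .
$$
For comparison, weights $\hat\xi^k$ lower the asymptotic variance per iteration by $\pi\{h^2p\,(\mathbb V[\mathfrak n]-\mathbb V[\hat\xi^k])\}$ for centred $h$. The ideal weights $1/p$ lower it by $\pi\{h^2(1-p)/p\}$ [Douc and Robert (2011), Theorems 1 and 2].

The second example is the geometric target $\pi(x)=2^{-x-1}$ on $\{0,1,\ldots\}$ with the simple random walk proposal, where a step below 0 is replaced by a proposal to stay. Here $c=\theta=1/2$ and $\chi=6/5$, so for every centred $h$,
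$$
\hat\sigma^2(h)+\pi(h^2)=\tfrac56\{\sigma^2(h)+\pi(h^2)\}.
$$
For $h(x)=x-1$, we have $\pi(h^2)=2$. The Poisson solution has increments $4(x+1)$, so the supremum in (12) is 24. Table 2 gives the resulting variances.

**Table 2.** *Asymptotic variances for the mean of the geometric target.*

| Metropolis–Hastings | weights $\hat\xi$ | ideal weights $1/p$ | counter |
|---|---|---|---|
| 46 | 45.52 | 45.33 | 38 |

The third example is the sparse binary target $\pi(x)\propto K^{-|x|}$ on $\{0,1\}^n$, where $|x|$ is the number of ones and $K\ge2$ is an integer. The proposal flips a uniformly chosen coordinate. The process $|x|$ is then of the above type, with $c=1/K$ and $\theta=1-|x|/n$. The centred function $h=|x|-n/(K+1)$ satisfies $(I-P)h=(1+c)h/n$, so $\sigma^2(h)+\pi(h^2)=2n\pi(h^2)/(1+c)$. Maximizing (13) over each increment of $f$ gives
$$
\frac{\hat\sigma^2(h)+\pi(h^2)}{\sigma^2(h)+\pi(h^2)}=\mathbb E\Big[\frac1{\chi(1-Y/n)}\Big],\qquad Y\sim\mathcal B\mathrm{in}\Big(n-1,\frac1{K+1}\Big).
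$$
At $\theta=K/(K+1)$, the sum in the definition of $\chi$ equals $(K+1)\theta^K$. By bounded convergence,
$$
\lim_{n\to\infty}\frac{\sigma^2(h)}{\hat\sigma^2(h)}=\Big(1+\frac1K\Big)^K-1 .
$$
This factor is 1.25 for $K=2$ and 1.59 for $K=10$, and it increases to $e-1$, a variance reduction of 42%. Since $p\ge1/K$, the ideal weights remove at most $(K-1)\pi(h^2)$, which is a fraction $O(1/n)$ of the variance. The counter keeps its gain in high dimension because it also changes the sequence of accepted values.

## References

Andrieu, C. and Livingstone, S. (2021). Peskun–Tierney ordering for Markovian Monte Carlo: Beyond the reversible scenario. *Ann. Statist.* **49** 1958–1981.

Billingsley, P. (1961). The Lindeberg–Lévy theorem for martingales. *Proc. Amer. Math. Soc.* **12** 788–792.

Caracciolo, S., Pelissetto, A. and Sokal, A. D. (1990). Nonlocal Monte Carlo algorithm for self-avoiding walks with fixed endpoints. *J. Stat. Phys.* **60** 1–53.

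Casella, G. and Robert, C. P. (1996). Rao–Blackwellisation of sampling schemes. *Biometrika* **83** 81–94.

Daley, D. J. (1978). Bounds for the variance of certain stationary point processes. *Stochastic Process. Appl.* **7** 255–264.

Deligiannidis, G. and Lee, A. (2018). Which ergodic averages have finite asymptotic variance? *Ann. Appl. Probab.* **28** 2309–2334.

Delmas, J.-F. and Jourdain, B. (2009). Does waste recycling really improve the multi-proposal Metropolis–Hastings algorithm? An analysis based on control variates. *J. Appl. Probab.* **46** 938–959.

Douc, R. and Robert, C. P. (2011). A vanilla Rao–Blackwellization of Metropolis–Hastings algorithms. *Ann. Statist.* **39** 261–277.

Gagnon, P. and Maire, F. (2024). Theoretical guarantees for lifted samplers. arXiv:2405.15952.

Gustafson, P. (1998). A guided walk Metropolis algorithm. *Stat. Comput.* **8** 357–364.

Halmos, P. R. (1946). The theory of unbiased estimation. *Ann. Math. Statist.* **17** 34–43.

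Kipnis, C. and Varadhan, S. R. S. (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Comm. Math. Phys.* **104** 1–19.

Lorden, G. (1970). On excess over the boundary. *Ann. Math. Statist.* **41** 520–527.

Madow, W. G. (1949). On the theory of systematic sampling, II. *Ann. Math. Statist.* **20** 333–354.

Murray, I. and Elliott, L. T. (2012). Driving Markov chain Monte Carlo with a dependent random stream. arXiv:1204.3187.

Neal, R. M. (2004). Improving asymptotic variance of MCMC estimators: Non-reversible chains are better. Technical Report 0406, Dept. Statistics, Univ. Toronto.

Neal, R. M. (2020). Non-reversibly updating a uniform [0,1] value for Metropolis accept/reject decisions. arXiv:2001.11950.

Suzuki, H. (2013). Monte Carlo simulation of classical spin models with chaotic billiards. arXiv:1308.0660.
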